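\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\VMT}{\mathrm{VMT}(\vec\mu)}
\DeclareMathOperator{\Law}{Law}

\title{Dimension Reduction in Martingale Optimal Transport:\\
A Short Proof by Rearrangement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of a theorem of Hiew, Lim, Pass and Souza:
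in vectorial martingale optimal transport with two assets and a sum of
supermodular payoffs, some optimal model couples the assets monotonically at the
first maturity, and every optimal model does so if the first payoff is strictly
supermodular. We rearrange two independent copies of a martingale into two
martingales that start at their coordinatewise maximum and minimum. The
construction is explicit, preserves the marginals, and does not lower the
payoff. No duality is used, and the irreducibility and second moment hypotheses
of the original theorem are not needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Write $[N]=\{1,\dots,N\}$, and $\cP(\R^k)$ for the Borel probability measures on
$\R^k$. A price path of two assets over $N$ maturities is a point
$x=(x_1,\dots,x_N)\in\R^{2N}$, where $x_t=(x_{t,1},x_{t,2})$. We are given laws
$\vec\mu=(\mu_{t,i})_{t\in[N],\,i\in[2]}$ on $\R$ with finite first moments.
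They are assumed to increase in convex order, that is,
$\int f\,d\mu_{t,i}\le\int f\,d\mu_{t+1,i}$ for convex $f$. The associated
\emph{vectorial martingale transports} form the set
\[
\VMT=\bigl\{\Law(X)\in\cP(\R^{2N}) \bigm|
X\text{ is an $\R^2$-valued martingale},\
\Law(X_{t,i})=\mu_{t,i}\text{ for all }t,i\bigr\}.
\]
For $\pi=\Law(X)$ we put $\pi^t=\Law(X_t)$.

Call a Borel function $c:\R^{2N}\to\R$ \emph{admissible} if
\begin{equation}\label{bound}
|c(x)|\le\sum_{t,i}v_{t,i}(x_{t,i})
\quad\text{for some continuous } v_{t,i}\in L^1(\mu_{t,i}).
\end{equation}
Such a cost is integrable under every $\pi\in\VMT$. A \emph{vectorial martingale
optimal transport} (VMOT) is a solution of
\begin{equation}\label{VMOT}
\text{maximize}\quad \E_\pi[c(X)]\quad\text{over}\quad\pi\in\VMT.
\end{equation}
In financial terms, vanilla option prices determine the $\mu_{t,i}$ \cite{BL}
but not the dependence between the assets, and \eqref{VMOT} asks for the highest
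price of the option $c$ in a calibrated model.

Problem \eqref{VMOT} was introduced by Lim \cite{Lim22} as a multi-asset version
of martingale optimal transport \cite{BHP}. Eckstein, Guo, Lim and Ob{\l}\'oj
\cite{EGLO} described its solutions for two periods, covariance payoffs and a
special class of marginals. Hiew, Lim, Pass and Souza \cite[Theorem 2.3]{HLPS}
then showed that for two assets and a sum of supermodular payoffs, one may take
$\pi^1$ to be the monotone coupling. This removes one dimension from the
problem.

Their proof, the only earlier one we know, has three ingredients. The first is
the existence of dual optimizers \cite{Lim23} (see also \cite{CLS}), a
substantial theorem which assumes irreducible marginals and rests on local
bounds for convex potentials and Koml\'os' lemma. The second is that the convex
biconjugate of a submodular function on $\R^2$ is submodular; a backward
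induction then shows that $\pi^1$ solves a classical transport problem. The
third is the solution of that problem for supermodular costs. We use none of the
three. Instead we improve directly any model whose first marginal is not
monotone, using only the fact that, in the plane, the coordinatewise maximum
$a\vee b$ lies in the triangle with vertices $a$, $b$, $m$ whenever
$m\ge a\vee b$.

Section \ref{sec:main} states the theorem and explains the idea and its
antecedents. The proof is in Section \ref{sec:proof}. Section \ref{sec:examples}
shows what fails for three assets and gives an estimate for nearly optimal
models. Two standard facts are proved in the appendix for completeness.

\section{Main Theorem and Motivation}\label{sec:main}

We order $\R^2$ coordinatewise and write $a\vee b$ and $a\wedge b$ for the
coordinatewise maximum and minimum. Points $a,b$ are \emph{incomparable} if
neither $a\le b$ nor $b\le a$; equivalently, if $a\vee b\notin\{a,b\}$.

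\begin{definition}
For $f:\R^2\to\R$ let
\[
\Delta_f(a,b)=f(a\vee b)+f(a\wedge b)-f(a)-f(b).
\]
Then $f$ is \emph{supermodular} if $\Delta_f\ge0$, and \emph{strictly
supermodular} if moreover $\Delta_f(a,b)>0$ for all incomparable $a,b$. It is
(strictly) \emph{submodular} if $-f$ is (strictly) supermodular.
\end{definition}

\begin{definition}
A subset of $\R^2$ is \emph{monotone} if it contains no incomparable pair. The
\emph{monotone coupling} $\chi$ is the unique coupling of $\mu_{1,1}$ and
$\mu_{1,2}$ concentrated on a monotone set (see Appendix \ref{app:monotone}).
Reversing the order of the second coordinate defines the \emph{anti-monotone
coupling}.
\end{definition}

\subsection{Main Theorem}

\begin{theorem}\label{main}
Let $N\ge2$, and let $c(x)=\sum_{t=1}^N c_t(x_t)$ be admissible and upper
semicontinuous, with every $c_t:\R^2\to\R$ supermodular.
\begin{enumerate}[label=\textup{\roman*)}]
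\item At least one VMOT $\pi$ has $\pi^1=\chi$.
\item If $c_1$ is strictly supermodular, then $\pi^1=\chi$ for all VMOTs $\pi$.
\end{enumerate}
\end{theorem}

Changing the sign of the second asset preserves martingales and convex order. It
also exchanges the two diagonals of each axis-parallel rectangle, and hence
(strict) submodularity with (strict) supermodularity. So the theorem has the
following counterpart.

\begin{corollary}\label{cor}
Theorem \ref{main} remains true with ``submodular'' in place of ``supermodular''
and the anti-monotone coupling in place of $\chi$.
\end{corollary}

\begin{remark}
These statements are \cite[Theorem 2.3 and Corollary 2.4]{HLPS} with two
hypotheses deleted: that each pair $(\mu_{t,i},\mu_{t+1,i})$ is irreducible, and
that $\mu_{1,1}$ and $\mu_{1,2}$ have finite second moments. Our proof of part
ii) does not use semicontinuity either.
\end{remark}

\subsection{Motivation and Heuristic}

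For a single maturity there is a classical exchange argument; see Lorentz
\cite{Lorentz} and Tchen \cite{Tchen}. Replacing two incomparable points $a,b$
by $a\vee b$ and $a\wedge b$ keeps the marginals and raises a strictly
supermodular payoff. Comparison with rearranged competitors is also the basis of
the work of Beiglb\"ock and Juillet \cite{BJ} on martingale transport of one
asset. In our setting $a$ and $b$ are the starting points of martingales $A$ and
$B$, and we must supply futures for the two new points. The obvious candidate
$A\vee B$ is in general only a submartingale.

If the paths were continuous, we could follow $A\vee B$ and $A\wedge B$ until
$A$ and $B$ first agree in some coordinate, and follow $A$ and $B$ from then on.
Exchanging paths at a meeting time is a familiar coupling device, used in option
pricing by Hobson \cite{Hobson}. In discrete time the paths jump past each
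other, so we switch at random instead. The expected next position $m$ of
$A\vee B$ satisfies $m\ge a\vee b$. Switching to $A$ or to $B$ pulls the mean
back along one coordinate axis or the other, and in the plane these two pulls
can cancel the drift exactly (Figure \ref{fig}).

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.25]
\coordinate (a) at (0,1.4);
\coordinate (b) at (2,0);
\coordinate (top) at (2,1.4);
\coordinate (bot) at (0,0);
\coordinate (m) at (3.8,2.8);
\filldraw[fill=gray!15] (a)--(b)--(m)--cycle;
\draw[dotted] (a)--(bot)--(b);
\foreach \p in {a,b,m} \draw[->,thick,shorten >=4pt] (top)--(\p);
\foreach \p in {a,b,m,top,bot} \fill (\p) circle (1.3pt);
\node[left] at (a) {$a$};
\node[right] at (b) {$b$};
\node[right] at (m) {$m$};
\node[above left] at (top) {$a\vee b$};
\node[left] at (bot) {$a\wedge b$};
\end{tikzpicture}
\caption{If $m\ge a\vee b$, then $a\vee b$ is a convex combination of $a$, $b$
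and $m$.}
\label{fig}
\end{figure}

\section{Martingale Rearrangement and Proof of the Main Theorem}\label{sec:proof}

\subsection{Martingale Rearrangement}

Fix $\pi\in\VMT$. Let $A,B,\xi_1,\dots,\xi_N$ be independent, with $A$ and $B$
of law $\pi$ and each $\xi_t$ uniform on $(0,1)$. By independence, $A$ and $B$
are martingales for the filtration $\cF_t=\sigma(A_s,B_s,\xi_s: s\le t)$. Put
$M_t=A_t\vee B_t$.

\begin{lemma}\label{switch}
There is an $(\cF_t)$-martingale $U$ with $U_1=M_1$ and $U_t\in\{A_t,B_t,M_t\}$
for all $t\in[N]$.
\end{lemma}

\begin{proof}
Start with $U_1=M_1$, and suppose that an $\cF_t$-measurable
$U_t\in\{A_t,B_t,M_t\}$ has been defined for some $t<N$. Let
$m=\E[M_{t+1}\mid\cF_t]$. Since $M_{t+1}\ge A_{t+1}$ and $M_{t+1}\ge B_{t+1}$,
we have $m\ge M_t$ almost surely, and we choose a version for which this holds
everywhere. We claim that
\begin{equation}\label{bary}
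U_t=\alpha A_t+\beta B_t+\gamma m
\end{equation}
for some $\cF_t$-measurable $\alpha,\beta,\gamma\ge0$ with sum $1$.

Where $U_t=A_t$ take $\alpha=1$, and where $U_t=B_t\ne A_t$ take $\beta=1$.
Elsewhere $U_t=M_t$ and $A_t,B_t$ are incomparable, so $M_t-A_t$ and $M_t-B_t$
are positive multiples of $(1,0)$ and $(0,1)$, in some order. As $m-M_t\ge0$,
\[
m-M_t=p\,(M_t-A_t)+q\,(M_t-B_t)\qquad\text{with } p,q\ge0.
\]
Here $p$ and $q$ are ratios of coordinates, hence $\cF_t$-measurable. Solving
for $M_t$ gives \eqref{bary} with $(\alpha,\beta,\gamma)=(p,q,1)/(p+q+1)$.

Now let $U_{t+1}$ be $A_{t+1}$ if $\xi_{t+1}\le\alpha$, be $B_{t+1}$ if
$\alpha<\xi_{t+1}\le\alpha+\beta$, and be $M_{t+1}$ otherwise. It is
$\cF_{t+1}$-measurable and integrable. Since $\xi_{t+1}$ is independent of
$\sigma(\cF_t,A_{t+1},B_{t+1})$,
\[
\E[U_{t+1}\mid\cF_t]
=\E[\alpha A_{t+1}+\beta B_{t+1}+\gamma M_{t+1}\mid\cF_t]
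=\alpha A_t+\beta B_t+\gamma m=U_t. \qedhere
\]
\end{proof}

\begin{proposition}\label{improve}
For each $\pi\in\VMT$ there is $\hat\pi\in\VMT$ such that
$\E_{\hat\pi}[c]\ge\E_\pi[c]$ for every admissible $c(x)=\sum_t c_t(x_t)$ with
supermodular $c_t$. The inequality is strict if $c_1$ is strictly supermodular
and $\pi^1\ne\chi$.
\end{proposition}

\begin{proof}
With $U$ as in Lemma \ref{switch}, the process $V=A+B-U$ is also a martingale.
Because $a+b=(a\vee b)+(a\wedge b)$,
\begin{equation}\label{three}
(U_t,V_t)\in\bigl\{(A_t,B_t),\ (B_t,A_t),\ (A_t\vee B_t,\,A_t\wedge B_t)\bigr\}
\quad\text{for all }t,
\end{equation}
and the third alternative holds at $t=1$. Define
\[
\hat\pi=\tfrac12\Law(U)+\tfrac12\Law(V).
\]
This is a martingale law, since the martingale condition is linear in the law.
In each case of \eqref{three}, $(U_{t,i},V_{t,i})$ is a permutation of
$(A_{t,i},B_{t,i})$, so $\Law(U_{t,i})+\Law(V_{t,i})=2\mu_{t,i}$. Thus
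$\hat\pi\in\VMT$, and in particular $c(U)$ and $c(V)$ are integrable.

Again by \eqref{three}, the quantity $c_t(U_t)+c_t(V_t)-c_t(A_t)-c_t(B_t)$ is
either $0$ or $\Delta_{c_t}(A_t,B_t)\ge0$, and it is the latter at $t=1$.
Summing over $t$ and then taking expectations gives
\begin{equation}\label{gain}
\E_{\hat\pi}[c]-\E_\pi[c]\ \ge\ \tfrac12\,\E\bigl[\Delta_{c_1}(A_1,B_1)\bigr]\ \ge\ 0.
\end{equation}
If $\pi^1\ne\chi$, the support of $\pi^1$ contains incomparable points $a,b$.
The incomparable pairs form an open neighborhood of $(a,b)$, which therefore has
positive mass under $\pi^1\otimes\pi^1=\Law(A_1,B_1)$. For strictly supermodular
$c_1$, the middle term of \eqref{gain} is then positive.
\end{proof}

\subsection{Proof of the Main Theorem}

For part i) we need the usual facts behind the existence of an optimizer: $\VMT$
is nonempty and weakly compact, and $\pi\mapsto\E_\pi[c]$ is upper
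semicontinuous on it (Appendix \ref{app:compact}). We break ties with a strictly
supermodular function, a variant of the perturbation step in \cite{HLPS}.

\begin{proof}[Proof of Theorem \ref{main}]
If $c_1$ is strictly supermodular and $\pi^1\ne\chi$, then
$\E_{\hat\pi}[c]>\E_\pi[c]$ by Proposition \ref{improve}, so $\pi$ is not a
VMOT. This is part ii).

For part i), let $g(x)=\arctan(x_{1,1})\arctan(x_{1,2})$, a bounded, continuous,
strictly supermodular function of $x_1$. The VMOTs form a nonempty compact set,
so we can choose $\pi$ maximizing $\E_\pi[g]$ among them. By Proposition
\ref{improve}, $\hat\pi$ is also a VMOT. If $\pi^1\ne\chi$, the same proposition
applied to the cost $g$ gives $\E_{\hat\pi}[g]>\E_\pi[g]$, a contradiction.
\end{proof}

\section{A Counterexample and a Related Example}\label{sec:examples}

\subsection{Three Assets}

The number of assets matters only in \eqref{bary}, where two vectors generate
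the whole positive quadrant. This step does the job of the biconjugate result
\cite[Proposition 3.3]{HLPS} in the dual proof.

\begin{example}
Lemma \ref{switch} has no analogue in $\R^3$. Suppose that $A$ moves from
$(1,1,0)$ to $(4,1,0)$ or $(-2,1,0)$ with equal probabilities, while $B$ stays
at $(0,0,1)$. We would need $U_2\in\{A_2,B_2,A_2\vee B_2\}$ with mean $(1,1,1)$.
The second coordinate rules out $B_2$ and the third rules out $A_2$. But
$A_2\vee B_2$ has mean $(2,1,1)$. For the failure of the theorem itself with
three assets, see \cite[Section 4.2]{HLPS}.
\end{example}

\subsection{Nearly Optimal Models}

Since \eqref{gain} holds for every $\pi\in\VMT$, it also constrains models that
are only approximately optimal.

\begin{example}
In the setting of Theorem \ref{main}, let $\pi\in\VMT$ be within $\varepsilon$
of the maximum in \eqref{VMOT}. Then
$\iint\Delta_{c_1}\,d\pi^1d\pi^1\le2\varepsilon$. For the covariance payoff
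$c_1(x_1)=x_{1,1}x_{1,2}$ this reads
\[
\iint\bigl((a_1-b_1)(a_2-b_2)\bigr)^-\,\pi^1(da)\,\pi^1(db)\le2\varepsilon,
\]
where $r^-=\max\{-r,0\}$. The left side vanishes exactly when $\pi^1=\chi$.
\end{example}

\appendix

\section{The Monotone Coupling}\label{app:monotone}

Let $F_i$ be the distribution function of $\mu_{1,i}$ and $F_i^{-1}$ its
quantile function. For $\xi$ uniform on $(0,1)$, the law of
$(F_1^{-1}(\xi),F_2^{-1}(\xi))$ is a coupling concentrated on a monotone set.
Conversely, let a coupling $\sigma$ be concentrated on a monotone set $\Gamma$.
One of the sets $\{a\in\Gamma\mid a_1\le r\}$ and $\{a\in\Gamma\mid a_2\le s\}$
contains the other, since otherwise $\Gamma$ would contain an incomparable pair.
Hence $\sigma(a_1\le r,\,a_2\le s)=\min\{F_1(r),F_2(s)\}$, which determines
$\sigma$.

\section{Compactness}\label{app:compact}

Strassen's theorem \cite{Strassen} states that two laws on $\R$ with finite
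first moments in convex order admit a martingale coupling. Composing the
resulting kernels, and running the two assets independently, gives an element of
$\VMT$.

The set $\Pi$ of all laws on $\R^{2N}$ with one-dimensional marginals $\vec\mu$
is tight and weakly closed, hence compact by Prokhorov's theorem. Let $f$ be
admissible and upper semicontinuous, and let $v$ be the right side of its bound
\eqref{bound}. Then $f-v\le0$ is upper semicontinuous, so
$\pi\mapsto\E_\pi[f-v]$ is upper semicontinuous by the portmanteau theorem. As
$\E_\pi[v]$ is constant on $\Pi$, the map $\pi\mapsto\E_\pi[f]$ is upper
semicontinuous on $\Pi$. If $f$ is continuous, applying this to $\pm f$ shows
that the map is continuous.

Finally, $\VMT$ is the subset of $\Pi$ defined by the linear equations
\[
\E_\pi\bigl[h(X_1,\dots,X_t)(X_{t+1,i}-X_{t,i})\bigr]=0,
\qquad t\in[N-1],\ i\in[2],\ h\in C_b(\R^{2t}).
\]
The integrands are continuous, and they are admissible because the marginals
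have finite first moments. So $\VMT$ is closed in $\Pi$, and hence compact.

\end{document}
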